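# A short proof of concentration for the Graphical Nadaraya Watson estimator

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction, motivation and notations
2. Concentration properties
3. $L^2$ convergence
4. Higher order GNW estimators

## 1 Introduction, motivation and notations

### 1.1 Local averages and random denominators

The Graphical Nadaraya Watson (GNW) estimator predicts the label of a vertex by averaging the labels of its neighbours. Gjorgjevski [Gjo22, Theorem 1] proved that in a Latent Position Model it concentrates exponentially around a kernel average of the regression function. We give a proof of this theorem in a few lines, with a better bound.

**Earlier proofs** The estimator is a ratio whose denominator, the degree, is random and may vanish. The proof in [Gjo22] splits the error into three fractions. It controls the signal and the degree by McDiarmid's inequality and the noise by sub-Gaussian norms, and then balances three tolerances.

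The simplest later proof that we know is in [Gjo23, Section 2.1]. It centers the labels first, but still treats signal, degree and noise separately, by three applications of Bernstein's inequality. Its rate is better, but it needs bounded noise. Separate control of numerator and denominator is also usual for other ratio estimators, see for instance [Car+22, Appendix A.8].

**Clearing the denominator** We do not estimate the degree at all. For $D>0$, the inequality $A/D\ge t$ says that $A-tD\ge0$. Here $A-tD$ is a single sum of independent variables with negative mean, and Markov's inequality applied to its exponential finishes the proof.

This device is classical. It appears in Geary's work on quotients [Gea30] and in Huber's work on M-estimators [Hub64], and Catoni [Cat12] combines it with exponential moments. Our contribution is to observe that for the GNW estimator it replaces the whole of the earlier argument and loses less.

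### 1.2 Latent Position Models

Let $p$ be a density on $\mathbb R^d$ and $k:\mathbb R^d\times\mathbb R^d\to[0,1]$ a symmetric measurable kernel. Vertices $1,\dots,n$ have positions $X_i$ with density $p$ and labels $Y_i=f(X_i)+\epsilon_i$, where $f$ is measurable and $\epsilon_i\sim N(0,\sigma^2)$. One more vertex, without a label, is placed at $x$. Its edge to vertex $i$ has indicator

$$a_i=I(U_i\le k(x,X_i)),$$

with $U_i$ uniform on $[0,1]$. All the variables $X_i,\epsilon_i,U_i$ are independent. Writing $N=\sum_{i=1}^n a_i$ for the degree, the estimator is

$$\hat f_{GNW}(x)=\begin{cases}\frac1N\sum_{i=1}^n a_iY_i&\text{if }N>0,\\ 0&\text{if }N=0.\end{cases}$$

### 1.3 Notation, framework and main results

**Notation** We put

$$T_k(f)(x)=\int f(z)k(x,z)p(z)dz,\qquad c(x)=T_k(1)(x),\qquad b(x)=\frac{T_k(f)(x)}{c(x)},$$

the last when $c(x)>0$. Integrating out $U_i$ gives

$$c(x)=P(a_i=1),\qquad b(x)=E(f(X_i)\mid a_i=1).\tag{1}$$

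**Framework** Except in Section 3, we assume that $\|f(X_1)\|_\infty\le B$ for some $B>0$. For $\delta>0$ we write

$$\kappa(\delta)=\frac{\delta^2}{2B^2+2\sigma^2+\delta^2}.$$

**Main results** Theorem 1 of [Gjo22] states that, for an absolute constant $C>0$, whenever $c(x)>0$ and $0<\delta<3B$,

$$P(|\hat f_{GNW}(x)-b(x)|\ge\delta)\le6\exp(-Hc(x)^2\delta^2n),\qquad H=\min\Big\{\frac1{90B^2},\frac C{\sigma^2}\Big\}.\tag{2}$$

In Section 2 we prove the bound $2\exp(-nc(x)\kappa(\delta))$ for every $\delta>0$. It implies (2) with $C=1/4$, and its exponent contains $c(x)$ in place of $c(x)^2$. The version at a random point follows by conditioning.

Sections 3 and 4 are not needed for this. They give short treatments of the other two results of [Gjo22], on $L^2$ convergence and on higher order estimators.

## 2 Concentration properties

Lemma 1 bounds an exponential moment for one vertex, and Theorem 1 multiplies these bounds over the $n$ vertices. Besides Markov's inequality we use only Hoeffding's lemma [Hoe63]: if $|\xi|\le B$ almost surely, then

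$$Ee^{s(\xi-E\xi)}\le e^{s^2B^2/2}\qquad\text{for all }s\in\mathbb R.\tag{3}$$

(The logarithm of the left side and its derivative vanish at $s=0$. Its second derivative is the variance of $\xi$ under a tilted law, so it is at most $B^2$.)

**Lemma 1** Suppose that $a$ is a Bernoulli variable with parameter $c>0$, that $|\xi|\le B$ almost surely, and that $\epsilon\sim N(0,\sigma^2)$ is independent of $(a,\xi)$. Let $b=E(\xi\mid a=1)$, $\delta>0$ and $\lambda=\delta/(B^2+\sigma^2)$. Then, for either sign,

$$E\exp\big(\lambda a[\pm(\xi+\epsilon-b)-\delta]\big)\le e^{-c\kappa(\delta)}.$$

*Proof.* Splitting according to the value of $a$, the left side equals

$$1-c+c\,e^{-\lambda\delta}\,e^{\lambda^2\sigma^2/2}\,E\big(e^{\pm\lambda(\xi-b)}\mid a=1\big).$$

By (3), applied conditionally on $a=1$, this is at most $1-c+ce^{-t}$ with $t=\frac{\delta^2}{2(B^2+\sigma^2)}$. Since $e^{-t}\le\frac1{1+t}=1-\kappa(\delta)$, we obtain the bound $1-c\kappa(\delta)\le e^{-c\kappa(\delta)}$. □

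**Theorem 1 (Concentration at a fixed point)** Suppose that $\|f(X_1)\|_\infty\le B$ and $c(x)>0$. Then for every $\delta>0$,

$$P(|\hat f_{GNW}(x)-b(x)|\ge\delta)\le2\exp\Big(-\frac{nc(x)\delta^2}{2B^2+2\sigma^2+\delta^2}\Big).\tag{4}$$

In particular, (2) holds with $C=1/4$.

*Proof.* Consider the two sums

$$S^\pm=\sum_{i=1}^na_i\big[\pm(Y_i-b(x))-\delta\big]=N\big[\pm(\hat f_{GNW}(x)-b(x))-\delta\big].$$

The second equality also holds when $N=0$, as both sides vanish. Hence $|\hat f_{GNW}(x)-b(x)|\ge\delta$ forces $S^+\ge0$ or $S^-\ge0$. Each sum has independent terms, and by (1) Lemma 1 applies to each term. Markov's inequality gives

$$P(S^\pm\ge0)\le Ee^{\lambda S^\pm}\le e^{-nc(x)\kappa(\delta)},$$

which proves (4).

For $C=1/4$ we have $H\cdot(11B^2+2\sigma^2)\le\frac{11}{90}+\frac12<1$. Thus, for $0<\delta<3B$,

$$\kappa(\delta)\ge\frac{\delta^2}{11B^2+2\sigma^2}\ge H\delta^2.\tag{5}$$

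Since $c(x)\ge c(x)^2$, (2) follows. □

**Theorem 2 (Concentration at a random point)** Suppose that $\|f(X_1)\|_\infty\le B$, that $X$ is independent of all the $X_i,\epsilon_i,U_i$, and that $c(X)>0$ almost surely. Then for all $r,\delta>0$,

$$P(|\hat f_{GNW}(X)-b(X)|\ge\delta)\le2e^{-nr\kappa(\delta)}+P(c(X)<r).$$

For $\delta<3B$ the first term on the right may be replaced by $6\exp(-Hr^2\delta^2n)$, which gives [Gjo22, Theorem 2].

*Proof.* Condition on $X=x$. Use (4) if $c(x)\ge r$, and the bound $1$ otherwise. The last claim follows from (5) when $r\le1$. When $r>1$ it is trivial, because $P(c(X)<r)=1$. □

### Remarks

**Remark 1 (The constant $C$)** The value of $C$ is not specified in [Gjo22]. The proof there applies a Gaussian tail bound at level $\delta c(x)/6$, so it cannot give more than $C=\frac12\cdot\frac1{36}$. Nothing is lost by taking $C=1/4$.

**Remark 2 (Other noise distributions)** The noise entered only through the bound $Ee^{s\epsilon}\le e^{s^2\sigma^2/2}$, so Theorems 1 and 2 hold for sub-Gaussian noise. By (3), this includes centered noise with $|\epsilon_i|\le\sigma$. For such noise, [Gjo23, Theorem 2.1.5] gives the bound $6e^{-Knc(x)}$ with a constant

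$$K\le\min\Big\{\frac3{14},\frac{\delta^2}{32B^2},\frac{\delta^2}{32\sigma^2}\Big\}.$$

As $K/\kappa(\delta)\le\frac3{14}+\frac1{16}+\frac1{16}<1$, that theorem also follows from (4).

**Remark 3 (Sparse graphs)** With Gaussian noise, the bounds of [Gjo22] and [Gjo23] tend to zero only if the expected degree $nc(x)$ grows faster than $\sqrt n$. Whether this restriction on the exponential bound is real is left open in [Gjo23, Remark 2.1.7]. By (4), it is not.

The order $nc(x)$ of the exponent cannot be improved in general. If $\delta\le|b(x)|$ and $c(x)\le1/2$, the left side of (4) is at least

$$P(N=0)=(1-c(x))^n\ge e^{-2nc(x)}.$$

## 3 $L^2$ convergence

The bound of order $1/n$ in [Gjo22, Theorem 3] assumes $f(X_1)\in L^{2+\rho}$ for some $\rho>0$, and again rests on a splitting into three terms. For bounded $f$, the order $1/(nc(x))$ is obtained in [Gjo23, Section 2.2] by a decoupling argument, see also [Gjo+24, Theorem 4]. Both bounds follow by conditioning on the set of neighbours. This is the standard argument for partitioning estimates [Gyö+02, Chapter 4], with the neighbourhood in the role of a cell.

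**Theorem 3** Suppose that $f(X_1)\in L^2$ and $c(x)>0$. Let

$$M=E(Y_1^2\mid a_1=1)=\frac{T_k(f^2)(x)}{c(x)}+\sigma^2.$$

Then

$$E(\hat f_{GNW}(x)-b(x))^2\le\frac{2M}{(n+1)c(x)}.$$

*Proof.* The pairs $(a_i,Y_i)$ are i.i.d. Therefore, given $a_1,\dots,a_n$, the labels of the $N$ neighbours are independent, each with the law of $Y_1$ given $a_1=1$. This law has mean $b(x)$ and variance $M-b(x)^2$. The conditional mean squared error is thus $(M-b(x)^2)/N$ if $N\ge1$, and $b(x)^2$ if $N=0$. In both cases it is at most $2M/(N+1)$. Finally, $N$ is binomial, so

$$E\frac1{N+1}=\int_0^1Eu^N\,du=\int_0^1(1-c(x)+c(x)u)^n\,du\le\frac1{(n+1)c(x)}.\qquad\square$$

### Remarks

**Remark 4 (Recovering the earlier bounds)** Since $T_k(f^2)(x)\le\|f(X_1)\|_2^2\le\|f(X_1)\|_{2+\rho}^2$, we get

$$nE(\hat f_{GNW}(x)-b(x))^2\le\frac{2\|f(X_1)\|_{2+\rho}^2}{c(x)^2}+\frac{2\sigma^2}{c(x)}.$$

This gives [Gjo22, Theorem 3] with an explicit right side, and $\rho=0$ is now allowed. For bounded $f$ we have $M\le B^2+\sigma^2$, so the mean squared error is at most $2(B^2+\sigma^2)/(nc(x))$.

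## 4 Higher order GNW estimators

The proof of Theorem 1 extends to averages over paths. The only additional step is Hoeffding's way of writing a U-statistic as an average of sums of independent terms [Hoe63, Section 5].

Let $a_{ij}=a_{ji}=I(U_{ij}\le k(X_i,X_j))$, $i<j$, indicate the edges between labelled vertices. The uniform variables $U_{ij}$ are independent of each other and of everything else. Fix $1\le m\le n$. For a tuple $J=(i_1,\dots,i_m)$ of distinct indices, put

$$a_J=a_{i_1}a_{i_1i_2}\cdots a_{i_{m-1}i_m},\qquad Y_J=Y_{i_m}.$$

The estimator of order $m$ from [Gjo22, Section 5] is

$$\hat f_{GNW,m}(x)=\frac{\sum_Ja_JY_J}{\sum_Ja_J},$$

which we set to $0$ when the denominator vanishes. Let $c_m(x)=T_k^m(1)(x)$ and, when this is positive, $b_m(x)=T_k^m(f)(x)/c_m(x)$. Integrating along the path gives, as in (1),

$$c_m(x)=P(a_J=1),\qquad b_m(x)=E(f(X_{i_m})\mid a_J=1).$$

**Theorem 4** Suppose that $\|f(X_1)\|_\infty\le B$ and $c_m(x)>0$, and let $q=\lfloor n/m\rfloor$. Then for every $\delta>0$,

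$$P(|\hat f_{GNW,m}(x)-b_m(x)|\ge\delta)\le2e^{-qc_m(x)\kappa(\delta)}.$$

*Proof.* Let $Z_J^\pm=a_J[\pm(Y_J-b_m(x))-\delta]$, and let $\bar Z^\pm$ be its average over all tuples $J$. As in Theorem 1, the deviation forces $\bar Z^+\ge0$ or $\bar Z^-\ge0$.

For a permutation $\pi$ of $\{1,\dots,n\}$, cut $(\pi(1),\dots,\pi(qm))$ into $q$ consecutive $m$-tuples, and let $S_\pi^\pm$ be the sum of $Z_J^\pm$ over them. The tuples are disjoint and $x$ is fixed, so the $q$ terms are independent. By symmetry, the average of $S_\pi^\pm$ over all $\pi$ is $q\bar Z^\pm$. Markov's inequality, convexity and Lemma 1 give

$$P(\bar Z^\pm\ge0)\le Ee^{\lambda q\bar Z^\pm}\le\frac1{n!}\sum_\pi Ee^{\lambda S_\pi^\pm}\le e^{-qc_m(x)\kappa(\delta)}.\qquad\square$$

### Remarks

**Remark 5 (The second order estimator)** Let $m=2$ and $0<\delta<r/2$, which is the range in which [Gjo22, Theorem 4] is proved. As before we may assume $r\le1$. Then $2\delta/r\le\min\{1,(4r+2)\delta/r^2\}$ and $q\ge(n-1)/2$. Applying Theorem 4 at level $2\delta/r$ and conditioning on $X$ gives

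$$P\Big(|\hat f_{GNW,2}(X)-b_2(X)|\ge\frac{(4r+2)\delta}{r^2}\Big)\le P(c_2(X)<r)+2\exp\Big(-\frac{\delta^2(n-1)}{B^2+\sigma^2+1}\Big).$$

This is an inequality of the form given there, with an explicit constant in the exponent and without the factor $n$ in front of the exponential.
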